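# Deviations by large random coalitions lead to ε-fractional core stability in every Hedonic Game

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Hedonic Game (HG), $n$ agents with preferences over coalitions must be partitioned into groups. Since the core is often empty, Fioravanti, Flammini, Kodric and Varricchio proposed ε-fractional core stability, which asks that a sampled coalition block with probability below ε. They gave centralized algorithms for two classes of games. We show that the agents reach such partitions on their own, whatever their preferences.

In each round, a coalition is sampled and deviates if it blocks. Suppose that the probabilities of any two coalitions differ by a factor of at most λ. Then, in every HG, the expected number of deviations in $T$ rounds is $O(\sqrt T+T\log(\lambda n)/n)$, which is tight in the worst case for $\lambda\le 2^n$. Hence an ε-fractional core-stable partition is visited within $O(1/\varepsilon^2)$ expected rounds, provided that ε exceeds a constant multiple of $\log(\lambda n)/n$. For fractional and additively separable games with arbitrary real weights, $\log(\lambda n)/n$ can be replaced by $\lambda e^{-\Omega(\sqrt n)}$.

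For uniformly sampled coalitions of size $k\ge3$ there is a threshold: over growing polynomial horizons, the worst-case frequency of deviations vanishes if and only if $k/\sqrt n\to\infty$. Our main tool is that uniformly random coalitions form an improvement cycle with probability $e^{-\Omega(n)}$, regardless of the game and of the length of the cycle.

## 1 Introduction

Hedonic Games [4, 11] describe coalition formation among agents who care only about the members of their own group. A partition is *core-stable* if no coalition can make all its members better off by leaving. Such partitions may fail to exist even under very simple preferences [3].

Fioravanti, Flammini, Kodric and Varricchio [14] therefore introduced *ε-fractional core-stable* (ε-FC) partitions, which a random coalition blocks with probability below ε. They obtained $\varepsilon=2^{-\Omega(n^{1/3})}$ for simple fractional HGs under the uniform distribution, and for anonymous HGs under λ-bounded distributions with constant λ. In both cases a planner learns the preferences and imposes a partition tailored to the class.

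The definition has a dynamic reading. If groups meet at random and leave whenever they benefit, an ε-FC partition survives for more than $1/\varepsilon$ meetings on average. Do the same meetings also *produce* such a partition?

There are reasons to expect a negative answer. Improving deviations can cycle, and even in marriage markets random deviations can take exponentially long to reach stability [1]. Large coalitions look worse still, since each deviation abandons about half of the agents, who may lose all their previous gains. We show that large coalitions in fact stabilize every game.

**Our Contribution.** Let $X_T$ be the number of deviations in $T$ rounds. All our upper bounds hold for every initial partition and every way of regrouping the abandoned agents.

1. *Arbitrary preferences.* Over all HGs and λ-bounded distributions, with $\lambda\le2^n$, the worst-case value of $\mathbb E X_T$ is
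$$\Theta\Big(\sqrt T+T\,\frac{\log(\lambda n)}{n}\Big).$$
The lower bound behind the second term holds for every partition. In the worst case, therefore, a fully informed planner beats the long-run performance of uncoordinated agents by only a constant factor.

2. *A threshold at size $\sqrt n$.* For uniform coalitions of size $k$ with $m=k^2/n\ge2$, we have $\mathbb EX_T=O(\sqrt T+T\log(m)/m)$. For $3\le k=O(\sqrt n)$, there are games in which the expected frequency of deviations stays constant for $2^{\Omega(\sqrt n)}$ rounds.

3. *Structured preferences.* Under λ-bounded distributions, the factor $\log(\lambda n)/n$ can be replaced by $\lambda e^{-\Omega(\sqrt n)}$ for fractional and additively separable HGs with arbitrary weights. The exponent $\sqrt n$ is optimal when abandoned coalitions dissolve. For anonymous HGs we obtain $\lambda e^{-\Omega(n^{1/3})}$.

The third result improves the value of ε in [14] for simple fractional HGs. It also gives the extension to λ-bounded distributions asked for there, with a number of rounds polynomial in $1/\varepsilon$.

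## 2 Related Work

**Relaxations of the core.** Other relaxations bound the size of a blocking coalition or the gain of its members [10, 12]. PAC stabilizability [24] asks a learner either to find a rarely blocked partition or to report that the core is empty. The work closest to ours is [14], which does not consider dynamics.

**Paths to stability.** Random blocking pairs lead to a stable marriage almost surely [21], but possibly only after exponential time [1, 23]. In coalition formation, convergence has been studied under structural restrictions [18], and its failure has been traced to cycles in the preferences [5]. Single-agent dynamics are studied in [6]. The classical way to exclude cycles is to assume that all agents share one ranking of the coalitions [13]. We show that, on a moderate number of large random coalitions, improvements respect a single ranking with high probability, without any assumption on preferences.

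**Techniques.** Lemma 3.3 adapts the classical first-moment bound for increasing subsequences; see [16]. Conditioning on a rare event and spreading its entropy cost is the method of parallel repetition [20]. Definition 3.2 and Lemma 5.4 are a variant of entropic independence [2]. The rescaling in Lemma 6.2 is inspired by Forster's transform [15] and by leverage-score reweighting [8].

## 3 Preliminaries

Logarithms are natural unless a base is shown. Unless stated otherwise, $c$ denotes a positive absolute constant that may change between occurrences.

### 3.1 Hedonic Games

Each agent $i\in N=[n]$ has a real value $v_i(C)$ for every coalition $C\ni i$. In a partition π, the coalition of $i$ is $\pi(i)$. A nonempty $C$ *blocks* π if $v_i(C)>v_i(\pi(i))$ for all $i\in C$. The empty set may be sampled, but never blocks.

An HG is *anonymous* if $v_i(C)$ depends only on $i$ and $|C|$. It is an *α-HG* [10] if
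$$v_i(C)=\alpha(|C|)\sum_{j\in C\setminus\{i\}}v_{ij}$$
for a real function α and real weights $v_{ij}$, not necessarily symmetric. We set $\alpha(0)=0$. The choices $\alpha(s)=1$ and $\alpha(s)=1/s$ give *additively separable* and *fractional* HGs.

We write $S\to C$ if $v_i(C)>v_i(S)$ for all $i\in S\cap C$. This holds vacuously for disjoint sets.

### 3.2 Epsilon-core and random deviations

Given a distribution $\mathcal D$ on $2^N$, let $\beta(\pi)=\Pr_{C\sim\mathcal D}[C\text{ blocks }\pi]$. The partition π is *ε-FC* if $\beta(\pi)<\varepsilon$.

**Definition 3.1.** The *random deviation dynamics* starts from a partition $\pi_0$. In round $t$, a set $C_t\sim\mathcal D$ is drawn independently of the past. If $C_t$ does not block $\pi_{t-1}$, then $\pi_t=\pi_{t-1}$. Otherwise $C_t$ *deviates*, and $\pi_t$ consists of $C_t$ and a partition of $N\setminus C_t$ chosen by a *rule*.

The rule may be randomized and may depend on the whole past. There are two *standard rules*, as in [17]: each coalition that loses a member either keeps its remaining members or *dissolves* into singletons.

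We use two facts throughout. First, $\mathbb EX_T=\sum_{t<T}\mathbb E\beta(\pi_t)$. Second, consecutive deviating coalitions $S,C$ satisfy $S\to C$.

### 3.3 Diffuse and λ-bounded distributions

A distribution is *λ-bounded* if $\mathcal D(C)\le\lambda\mathcal D(C')$ for all $C,C'\subseteq N$. We work with a larger class.

**Definition 3.2.** For $p\in(0,1]$ and $\lambda\ge1$, the distribution $\mathcal D$ is *$(p,\lambda)$-diffuse* if
$$\mathbb E_{C\sim\mathcal D}\prod_{i\in C}z_i\le\lambda\exp\Big(p\sum_{i\in N}(z_i-1)\Big)\qquad\text{for all }z\in(0,\infty)^n .$$
We call $m=p^2n$ its *overlap*.

Including each agent independently with probability $p$ gives a $(p,1)$-diffuse distribution, since $1+x\le e^x$. A λ-bounded distribution has $\mathcal D(C)\le\lambda2^{-n}$, so it is $(1/2,\lambda)$-diffuse. The uniform distribution $U_k$ on $k$-sets is $(k/n,1)$-diffuse, because Maclaurin's inequality bounds the left side by $(\frac1n\sum_i z_i)^k$.

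### 3.4 Counting deviations

**Lemma 3.3.** Let $\leadsto$ be a relation on $2^N$, and let $L_0$ be a positive integer or $\infty$. Suppose that $\Pr[C_1\leadsto\dots\leadsto C_L]\le3/L!$ for all $L\le L_0$. Let $Y_T$ be the length of the longest subsequence of $C_1,\dots,C_T$ whose consecutive terms are related by $\leadsto$. Then, for all $s\ge0$,
$$\Pr\big[Y_T\ge47(\sqrt T+T/L_0)+s\big]\le2^{-s}.$$

*Proof.* Let $L=\min\{L_0,\lceil\sqrt T\rceil\}$, and let ℓ be the least multiple of $L$ with $\ell\ge45T/L+s$. Then $\ell\le47(\sqrt T+T/L_0)+s$. A subsequence of length ℓ splits into $\ell/L$ independent blocks, so
$$\Pr[Y_T\ge\ell]\le\binom T\ell\Big(\frac3{L!}\Big)^{\ell/L}\le\Big(\frac{3e^2T}{\ell L}\Big)^\ell\le2^{-\ell}\le 2^{-s}.\qquad\square$$

Call $\Phi:2^N\to\mathbb R$ a *τ-potential* if independent uniform $S,C\subseteq N$ satisfy
$$\Pr[S\to C\text{ and }\Phi(C)\le\Phi(S)]\le\tau .$$

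**Lemma 3.4.** If the game has a τ-potential and $\mathcal D$ is λ-bounded, then $\mathbb EX_T=O(\sqrt T+\lambda\tau^{1/6}T)$.

*Proof.* Under $\mathcal D$, the event above has probability at most $\tau'=\lambda^2\tau$. We may assume $\tau'\le1$. Split time into blocks of $B=\min\{T,\lfloor\tau'^{-1/3}\rfloor\}$ rounds. Except with probability $B^2\tau'$, the deviations within a block strictly increase Φ.

By exchangeability, Lemma 3.3 applies to the relation $\Phi(S)<\Phi(C)$ with $L_0=\infty$. A block therefore has $O(\sqrt B)+B^3\tau'=O(\sqrt B)$ deviations in expectation. The total is $O(T/\sqrt B)$. ∎

The next lemma turns a bound on deviations into stability.

**Lemma 3.5.** Suppose that $\mathbb EX_T\le a(\sqrt T+\varepsilon_0T)$ for every $T$, initial partition and rule.

(i) For $t$ uniform in $\{0,\dots,T-1\}$, the partition $\pi_t$ is ε-FC with probability at least $1-a(T^{-1/2}+\varepsilon_0)/\varepsilon$.

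(ii) If $\varepsilon\ge4a\varepsilon_0$, then with probability at least $1-\delta$ an ε-FC partition is visited within $\lceil(4a/\varepsilon)^2\rceil\lceil\log_2(1/\delta)\rceil$ rounds.

*Proof.* Part (i) is Markov's inequality, since $\mathbb E\beta(\pi_t)=\mathbb EX_T/T$. By (i), each block of $\lceil(4a/\varepsilon)^2\rceil$ rounds visits an ε-FC partition with probability at least $1/2$, conditionally on the past. This gives (ii). ∎

## 4 Impossibility results

We first establish the limits against which our guarantees are measured. Here $n$ is sufficiently large and the dynamics starts from singletons. The proofs are in Appendix A.

**General Hedonic Games.** The first bound applies to every partition, however it is obtained. The second concerns speed.

**Proposition 4.1.** For every $1\le\lambda\le2^n$, there are an HG and a λ-bounded distribution such that every partition has $\beta(\pi)=\Omega(\log(\lambda n)/n)$.

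**Proposition 4.2.** For every integer $160\le q\le n/2$, there is an HG with the following property under the uniform distribution and any rule. With probability at least $1/4$, we have $\beta(\pi_t)\ge1/(8q)$ for all $t\le cq^2$.

**Coalitions of fixed size.** Small coalitions can keep the process unstable.

**Proposition 4.3.** Consider $U_k$ and either standard rule, and let $m=k^2/n$.

(i) Fix $M\ge1$. There is $c_M>0$ such that, if $k\ge3$ and $m\le M$, some HG has $\mathbb EX_T\ge c_MT$ for all $T\le2^{c_M\sqrt n}$.

(ii) If $2\sqrt n\le k\le n/2$, some HG has $\mathbb EX_T=\Omega(T/m)$ for all $T\le e^{m/2}$.

**Fractional and additively separable Hedonic Games.**

**Proposition 4.4.** Each of these two classes contains a game with the following property under the uniform distribution and the dissolving rule. With probability at least $1/2$, we have $\beta(\pi_t)\ge2^{-2\sqrt n-2}$ for all $t\le(4/3)^{n/2}$.

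## 5 General Hedonic Games

Our main result is the following.

**Theorem 5.1.** There is an absolute constant $a$ with the following property. Let $\mathcal D$ be $(p,\lambda)$-diffuse with overlap $m\ge2$. For every HG, initial partition and rule, and all $T\ge1$ and $s\ge0$,
$$\Pr\Big[X_T\ge a\Big(\sqrt T+T\,\frac{\log(\lambda m)}m\Big)+s\Big]\le2^{-s}.$$
In particular, $\mathbb EX_T=O(\sqrt T+T\log(\lambda m)/m)$.

It rests on a structural property of arbitrary preferences.

**Theorem 5.2.** There is an absolute constant $c_0\in(0,1]$ such that, for every HG, every $(p,\lambda)$-diffuse distribution and every $L\ge2$, independent samples satisfy
$$\Pr[C_1\to C_2\to\dots\to C_L\to C_1]\le\lambda^Le^{-c_0m}.$$

Together with Section 4, Theorem 5.1 gives our first two contributions.

**Corollary 5.3.**

(i) For large $n$, $1\le\lambda\le2^n$ and $T\ge1$, the worst-case value of $\mathbb EX_T$ under λ-bounded distributions is $\Theta(\sqrt T+T\log(\lambda n)/n)$.

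(ii) Let $3\le k(n)\le n$, and let $T(n)\to\infty$ with $\log T=o(\sqrt n)$. Under $U_k$ and either standard rule, the worst-case value of $\mathbb EX_T/T$ tends to zero if and only if $k/\sqrt n\to\infty$.

We first explain the idea of Theorem 5.2. An agent belonging to all $L$ coalitions would rule out a cycle. However, under the uniform distribution there is typically no such agent once $L$ is much larger than $\log n$. Under $U_k$ with $k=o(n^{2/3})$, there is typically none even for $L=3$.

We therefore count the *objections* to a move from $S$ to $C$:
$$V(S,C)=|\{i\in S\cap C:\ v_i(C)\le v_i(S)\}| .$$
We show that $V$ obeys a triangle inequality in expectation, with an error controlled by relative entropy. Consecutive coalitions of a cycle have no objections. If the cycle were not too unlikely, even distant coalitions would have few objections, in both directions. This is impossible, because every common member objects to at least one direction.

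### 5.1 A triangle inequality for objections

Write $\mathrm{KL}(C_1,\dots,C_j)$ for the relative entropy of the joint law of $j$ random sets with respect to $\mathcal D^{\otimes j}$, and $I$ for mutual information. Thus $\mathrm{KL}(S,C)=\mathrm{KL}(S)+\mathrm{KL}(C)+I(S;C)$.

Throughout Section 5, a family $f=(f_i)_{i\in N}$ of random variables has norm $\|f\|=(\sum_i\mathbb Ef_i^2)^{1/2}$. Operations on families are coordinatewise.

**Lemma 5.4.** Let $C$ be a random set and $Y$ a finitely valued random variable. If $q_i=\Pr[i\in C\mid Y]$, then
$$\|\sqrt q-\sqrt p\|^2\le\mathrm{KL}(C)+I(C;Y)+\log\lambda .$$

*Proof.* Suppose first that $Y$ is constant. The variational inequality $\mathbb Eh(C)\le\mathrm{KL}(C)+\log\mathbb E_{\mathcal D}e^h$, applied to $h(C)=\sum_{i\in C}\log z_i$, gives
$$\sum_iq_i\log z_i\le\mathrm{KL}(C)+\log\lambda+p\sum_i(z_i-1).$$
Let $z_i$ tend to $q_i/p$. The claim follows from $q\log(q/p)-q+p\ge(\sqrt q-\sqrt p)^2$, which is $\log x\ge1-1/x$ at $x=\sqrt{q/p}$. For general $Y$, apply this conditionally on $Y$ and average. ∎

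**Lemma 5.5.** Let $S,C,S'$ be random sets such that $S$ and $S'$ are independent given $C$. Put $K=\mathrm{KL}(S,C,S')+\log\lambda$. For an absolute constant $A$,
$$\sqrt{\mathbb EV(S,S')}\le\sqrt{\mathbb EV(S,C)+\mathbb EV(C,S')}+A\sqrt K .$$

*Proof.* Define the following functions of $C$:
$$x_i=\mathbf 1[i\in C],\qquad a_i=\Pr[i\in S\mid C],\qquad b_i=\Pr[i\in S'\mid C],$$
$$f_i=\Pr[v_i(S')\le v_i(S)\mid C,\ i\in S\cap S'],$$
$$g_i=\Pr[v_i(C)\le v_i(S)\mid C,\ i\in S],\qquad h_i=\Pr[v_i(S')\le v_i(C)\mid C,\ i\in S'].$$
We set $g_i=h_i=0$ for $i\notin C$, and probabilities conditioned on null events are $0$. Then
$$\mathbb EV(S,S')=\|\sqrt{abf}\|^2,\qquad\mathbb EV(S,C)=\|\sqrt{ag}\|^2,\qquad\mathbb EV(C,S')=\|\sqrt{bh}\|^2 .$$
Transitivity of preferences and conditional independence give $x_if_i\le g_i+h_i$. By Lemma 5.4, both $\|\sqrt a-\sqrt p\|$ and $\|\sqrt b-\sqrt p\|$ are at most $\sqrt K$.

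Write $U\lesssim U'$ for $U\le U'+O(\sqrt K)$. We use that $|st-w^2|\le|s-w|+|t-w|$ for $s,t,w\in[0,1]$. The preceding bounds and the triangle inequality give
$$\|\sqrt{abf}\|\lesssim\|p\sqrt f\|$$
and
$$\|\sqrt{pxf}\|\le\big(\|\sqrt{pg}\|^2+\|\sqrt{ph}\|^2\big)^{1/2}\lesssim\big(\|\sqrt{ag}\|^2+\|\sqrt{bh}\|^2\big)^{1/2}.$$
It remains to prove
$$\|p\sqrt f\|\lesssim\|\sqrt{pxf}\|.\tag{1}$$
Inequality (1) says that the objections cannot hide outside $C$. To prove it, we estimate $f$ from a sample that reveals little about $C$.

Let $\ell=\lceil1/p\rceil\le2/p$. Given $C$, draw ℓ copies of $S$ and ℓ copies of $S'$ from their conditional laws, all independently. Call this list $Y$. Conditional independence gives $I(C;Y)\le\ell I(C;S)+\ell I(C;S')$. By Lemma 5.4, $q_i=\Pr[i\in C\mid Y]$ satisfies
$$p\,\|\sqrt q-\sqrt p\|^2\le p(2\ell+1)K\le5K.\tag{2}$$

Let $F_i=1$ if $i$ occurs in some copy of $S$ and some copy of $S'$, and weakly prefers the first such copy of $S$ to the first such copy of $S'$. Otherwise let $F_i=0$. Then $F_i$ is a function of $Y$, and
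$$\mathbb E[F_i\mid C]=\varphi(a_i)\varphi(b_i)f_i,\qquad\text{where }\varphi(t)=1-(1-t)^\ell .$$
Concavity gives $\varphi(t)\ge t\varphi'(t)$. Hence the derivative of $t\mapsto\sqrt{\varphi(t^2)}$ lies in $[0,\sqrt\ell]$. With $\theta=\varphi(p)\in[1/2,1]$, it follows that
$$\sqrt p\,\big\|\sqrt{\varphi(a)\varphi(b)}-\theta\big\|\le2\sqrt{p\ell K}=O(\sqrt K).\tag{3}$$

Using (3), then (2), then $\mathbb E[q_iF_i]=\mathbb E[x_iF_i]$, and (3) again, we get
$$\theta\|p\sqrt f\|\lesssim\big\|p\sqrt{\varphi(a)\varphi(b)f}\big\|=\|pF\|\lesssim\|\sqrt{pq}\,F\|=\big\|\sqrt{px\,\varphi(a)\varphi(b)f}\big\|\lesssim\theta\|\sqrt{pxf}\| .$$
Dividing by θ proves (1). ∎

### 5.2 Improvement cycles are unlikely

*Proof of Theorem 5.2.* Let $P_L$ be the probability to be bounded. Assume first that $L\ge4$ and $P_L=e^{-\Lambda}>0$. Index the coalitions by $\mathbb Z_L$, and condition on their forming a cycle. The conditioned law is invariant under rotation, and $\mathrm{KL}(C_0,\dots,C_{L-1})=\Lambda$.

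Shearer's inequality [7] states that, if each index lies in exactly $d$ sets of a family, the entropies of the corresponding marginals sum to at least $d$ times the joint entropy. Equivalently, their relative entropies with respect to a product measure sum to at most $d$ times the joint relative entropy. Apply this to the $L$ rotations of a set of four indices. It shows that any four of the coalitions have relative entropy at most $4\Lambda/L$. Put
$$K=4\Lambda/L+\log\lambda,\qquad d_g=\mathbb EV(C_0,C_g),$$
and note that $d_1=0$.

Let $s,t\ge1$ with $s+t\le L-2$. The conditioned law factorizes over the edges of the cycle. Thus $C_0$ and $C_{s+t}$ are independent given $C_s$ and $C_{L-1}$. We apply Lemma 5.5 to $(C_0,C_s,C_{s+t})$ conditionally on $C_{L-1}$. By the chain rule, the conditional relative entropy of this triple averages to at most $4\Lambda/L$. Taking $L^2$ norms over $C_{L-1}$ yields
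$$\sqrt{d_{s+t}}\le\sqrt{d_s+d_t}+A\sqrt K.\tag{4}$$

We claim that $\sqrt{d_g}\le5A\sqrt K(\sqrt g-1)$ for $1\le g\le L-2$. This holds for $g=1$. For $g\ge2$, take $s=\lfloor g/2\rfloor$ and $t=\lceil g/2\rceil$, so that $s\le t\le2g/3$. Then
$$\sqrt{(\sqrt s-1)^2+(\sqrt t-1)^2}\le\sqrt g\,(1-1/\sqrt t)\le\sqrt g-\sqrt{3/2}\le\sqrt g-6/5 .$$
The claim follows from (4) by induction.

Every agent in $C_0\cap C_2$ is counted by $V(C_0,C_2)$ or by $V(C_2,C_0)$. Therefore
$$\mathbb E|C_0\cap C_2|\le d_2+d_{L-2}\le25A^2LK .$$
For a lower bound, let $x_i=\mathbf 1[i\in C_0]$, $q_i=\mathbb Ex_i$ and $a_i=\Pr[i\in C_2\mid C_0]$. Two applications of Lemma 5.4 give
$$\sqrt{\mathbb E|C_0\cap C_2|}=\|x\sqrt a\|\ge\sqrt p\,\|\sqrt q\|-\sqrt K\ge\sqrt m-2\sqrt K .$$
Since $L\ge4$, we conclude that $m\le(5A+1)^2(4\Lambda+L\log\lambda)$. That is, $P_L\le\lambda^{L/4}e^{-c_1m}$ with $c_1=1/(4(5A+1)^2)$.

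For $L\in\{2,3\}$, sample two coalitions for each position. Applying Cauchy–Schwarz once per position shows that, with probability at least $P_L^{2^L}$, all $2^L$ choices of one coalition per position form cycles. In that event, the first copies followed by the second copies form a cycle of length $2L$. Hence $P_L\le P_{2L}^{1/8}$, and $c_0=c_1/8$ works for every $L$. ∎

### 5.3 From cycles to deviations

*Proof of Theorem 5.1.* Let $L_0=\max\{1,\lfloor c_0m/(2\log(\lambda m))\rfloor\}$. We verify the hypothesis of Lemma 3.3 for the relation $\to$. It is trivial for $L=1$, so let $2\le L\le L_0$.

Consider the digraph on $[L]$ with an arc from $j$ to $j'\ne j$ whenever $C_j\to C_{j'}$. By Theorem 5.2, it contains a cycle with probability at most
$$\sum_{\ell=2}^L(\lambda L)^\ell e^{-c_0m}\le2(\lambda L)^Le^{-c_0m}\le\frac2{L!}.$$
The last step uses $L\le m$, which gives $(\lambda L)^LL!\le(\lambda m)^{2L}\le e^{c_0m}$.

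An acyclic digraph has at most one Hamiltonian path. By exchangeability, the probability that our digraph is acyclic and contains the path $1,2,\dots,L$ is at most $1/L!$. Thus $\Pr[C_1\to\dots\to C_L]\le3/L!$.

Consecutive deviating coalitions are related by $\to$, so $X_T\le Y_T$. Since $1/L_0\le4\log(\lambda m)/(c_0m)$, Lemma 3.3 completes the proof. ∎

*Proof of Corollary 5.3.* The upper bounds are Theorem 5.1 with $m=n/4$ and $m=k^2/n$.

For (i), Proposition 4.1 gives $\Omega(T\log(\lambda n)/n)$. Proposition 4.2 with $q=\max\{160,\lceil\sqrt{T/c}\rceil\}$ gives $\mathbb EX_T\ge T/(32q)=\Omega(\sqrt T)$, provided $q\le n/2$. Otherwise $\sqrt T=O(T/n)$, and the first bound suffices.

For (ii), if $k/\sqrt n$ does not tend to infinity, apply Proposition 4.3(i) along a subsequence on which it is bounded. ∎

## 6 Fractional and additively separable Hedonic Games

For α-HGs, one ranking of the coalitions is respected by improvements on all but an exceedingly small fraction of pairs.

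**Theorem 6.1.** For large $n$, every α-HG has an $e^{-c\sqrt n}$-potential. Consequently, for every λ-bounded distribution, initial partition and rule,
$$\mathbb EX_T=O\big(\sqrt T+\lambda e^{-\Omega(\sqrt n)}T\big).$$

The potential is essentially a weighted welfare in which *all* agents evaluate a coalition, including those outside it. We must choose both the weights and the outsiders' evaluations. We choose them so that no agent dominates the sum, and so that $S\cap C$ is a representative sample of the agents.

### 6.1 Balancing the agents

Set $\kappa=1/200$, $r=\kappa\sqrt n$ and $\rho=r/n$. From now on, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm.

A small perturbation of the weights preserves all strict preferences, so it can only enlarge the relation $\to$. We may therefore assume that every square submatrix of $(v_{ij})$ with disjoint row and column sets is nonsingular.

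Encode $C$ by $x^C\in\{\pm1\}^{\{0,\dots,n\}}$, where $x^C_0=1$ and, for $j\in N$, $x^C_j=1$ exactly when $j\in C$. Call an $n\times(n+1)$ matrix $W$ *admissible* if its rows have the form
$$w_i=y_i\sum_{j\ne i}v_{ij}\,\frac{e_0+e_j}2+d_i(e_i-e_0),\qquad y_i>0,\ d_i\in\mathbb R,$$
where $e_0,\dots,e_n$ is the standard basis. Then
$$\alpha(|C|)\,(Wx^C)_i=y_i\,v_i(C)\qquad\text{for all }i\in C.\tag{5}$$
The parameter $d_i$ affects only coalitions that do not contain $i$.

**Lemma 6.2.** There is an admissible $W$ such that $G=(I+WW^\top)^{-1}W$ and $P=GW^\top$ satisfy $P_{ii}=\rho$ and $G_{ii}=G_{i0}$ for all $i\in N$.

*Proof.* We minimize
$$\Psi(y,d)=\log\det(I+WW^\top)-2\rho\sum_i\log y_i .$$
By Cauchy–Binet, the determinant is the sum of the squares of all minors of $W$, including the empty minor $1$.

Among the $\lfloor n/2\rfloor$ agents with the largest $y_i$, let $J$ consist of those with $y_i>1$. Take a minor with rows $J$ and columns in $N\setminus J$. It equals $\prod_{i\in J}y_i$ times one of finitely many nonzero constants. Hence
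$$\Psi\ge\Big(\frac23-2\rho\Big)\sum_i(\log y_i)_++2\rho\sum_i(-\log y_i)_+-b,$$
where $b$ depends only on the game. So every $\log y_i$ is bounded on a sublevel set of Ψ. Every $d_i$ is then bounded too, because the determinant is at least $1+d_i^2$. A minimizer therefore exists.

The gradient of the log-determinant with respect to $W$ is $2G$. Stationarity in $d_i$ gives $G_{ii}=G_{i0}$. Stationarity under scaling $(y_i,d_i)$ by a common factor gives $(GW^\top)_{ii}=\rho$. ∎

Fix this $W$. The next lemma, proved in Appendix B, states what the balancing achieves.

**Lemma 6.3.** Fix $\gamma,\gamma'$ with $\gamma^2+\gamma'^2=1$. For independent uniform $S,C$, put
$$z=\gamma x^C-\gamma'x^S,\qquad u=Wz,\qquad\eta_i=\mathbf 1[i\in S\cap C]-\tfrac14,\qquad\mu=\tfrac{z_0}4\sum_iG_{i0}.$$
For large $n$, with probability $1-O(ne^{-cr})$, we have $u\ne0$ and

(a) $\|u\|_\infty\le4\sqrt\rho\,\|u\|$;

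(b) $\sum_{i\in S\cap C}u_i^2\ge\|u\|^2/8$;

(c) $|\langle\eta,u\rangle-\mu|\le6\sqrt r\,\|u\|$.

### 6.2 The potential

*Proof of Theorem 6.1.* Define
$$\Phi(C)=\alpha(|C|)\sum_{i\in N}\big((Wx^C)_i+G_{i0}\big).$$
Apply Lemma 6.3 to the normalization of every nonzero vector $(\alpha(s),\alpha(s'))$ with $0\le s,s'\le n$. There are at most $(n+1)^2$ of these. With probability $1-e^{-c\sqrt n}$, all the conclusions hold and $S\cap C\neq\emptyset$.

Assume this event, and assume $S\to C$. Some agent strictly improves, so $(\alpha(|C|),\alpha(|S|))=t(\gamma,\gamma')$ for some $t>0$ and one of the normalized pairs. By (5), $u_i>0$ for all $i\in S\cap C$. Properties (a) and (b) give
$$\sum_{i\in S\cap C}u_i\ge\frac{\|u\|^2/8}{4\sqrt\rho\,\|u\|}=\frac{\sqrt r\,\|u\|}{32\kappa}>6\sqrt r\,\|u\| .$$
By (c),
$$\Phi(C)-\Phi(S)=t\Big(\sum_{i\in N}u_i+4\mu\Big)=4t\Big(\sum_{i\in S\cap C}u_i-\langle\eta,u\rangle+\mu\Big)>0 .$$
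So Φ is an $e^{-c\sqrt n}$-potential, and Lemma 3.4 bounds $\mathbb EX_T$. ∎

## 7 Anonymous Hedonic Games

Here the dynamics attains the exponent $n^{1/3}$ of the centralized algorithm in [14]. We combine the window of typical sizes used there with Nakamura's counting argument for supermajority cycles [19].

**Theorem 7.1.** For large $n$, every anonymous HG has an $e^{-cn^{1/3}}$-potential. Consequently, for every λ-bounded distribution, initial partition and rule, $\mathbb EX_T=O(\sqrt T+\lambda e^{-\Omega(n^{1/3})}T)$.

*Proof.* Let $J$ be the set of sizes within $n^{2/3}$ of $n/2$, so $|J|\le3n^{2/3}$. For $s,s'\in J$, let $R(s,s')=\{i:v_i(s')\le v_i(s)\}$. Draw an arc from $s$ to $s'$ if $|R(s,s')|<n/|J|$.

This digraph is acyclic. Indeed, a cycle has at most $|J|$ arcs, and their sets $R$ would have to cover $N$. Let $\Phi(C)$ be the position of $|C|$ in a topological order, and $0$ if $|C|\notin J$.

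Suppose that $S\to C$ and $\Phi(C)\le\Phi(S)$. Then either one of the sizes lies outside $J$, or $S\cap C$ misses $R(s,s')$ for some non-arc $(s,s')$. By Hoeffding's inequality and a union bound, this has probability at most $4e^{-2n^{1/3}}+n^2(3/4)^{n^{1/3}/3}$. Lemma 3.4 completes the proof. ∎

## 8 Conclusions and Future Work

Under λ-bounded sampling, ε-fractional core stability requires neither a planner nor a restriction on preferences, as long as ε exceeds a constant multiple of $\log(\lambda n)/n$. Each agent only compares a proposed coalition with her current one. The stabilizing force is the overlap between sampled coalitions, which explains the threshold at size $\sqrt n$.

**Limitations.** The process need not stop, and it may leave an ε-FC partition. Our guarantees concern hitting times and averages over rounds. The $O(1/\varepsilon^2)$ rounds are superpolynomial in $n$ for the smallest ε in Sections 6 and 7, whereas the algorithms of [14] run in polynomial time once the valuations are known. As in [14], individual rationality is not guaranteed.

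**Future directions.** For $U_k$ with $2\sqrt n\le k\le n/2$, a factor $\log m$ separates the deviation rates in Theorem 5.1 and Proposition 4.3(ii). It is also open whether the exponent in Theorem 6.1 improves when abandoned coalitions stay together. Finally, it would be interesting to find an equally simple process that stabilizes every game below the threshold.

## A Impossibility results – missing proofs

*Proof of Proposition 4.1.* For an integer $g$ chosen below, split $N$ as evenly as possible into $q=\lfloor n/g\rfloor$ groups $A_j$, $j\in\mathbb Z_q$. Suppose we have disjoint families $\mathcal F_j$ whose members have more than $n/2$ agents and avoid $A_j$. An agent in $A_l$ gives value $(j-l)\bmod q\in\{1,\dots,q-1\}$ to a coalition in $\mathcal F_j$ containing her, and value $0$ to all other coalitions.

A partition contains at most one coalition from these families. If it contains none, every member of $\mathcal F_0$ blocks. If it contains $S\in\mathcal F_j$, every $C\in\mathcal F_{j+1}$ blocks: agents of $C\setminus S$ currently have value $0$, and agents of $C\cap S$ gain $1$. It thus suffices to obtain $\mathcal D(\mathcal F_j)=\Omega(1/q)$ with $g=\Omega(\log(\lambda n))$.

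Let $\mathcal G_j$ consist of the sets of more than $n/2$ agents that avoid $A_j$ and avoid at most $z$ groups in total. Each set lies in at most $z$ of the $\mathcal G_j$. By Hall's theorem, we can choose disjoint $\mathcal F_j\subseteq\mathcal G_j$ of common size $\lfloor\min_l|\mathcal G_l|/z\rfloor$.

If $\lambda<n$, take the uniform distribution, $g=\lfloor\frac12\log_2n\rfloor$ and $z=16q2^{-g}$. The groups have $g$ or $g+1$ agents. A uniform set conditioned to avoid $A_j$ has more than $n/2$ agents with probability at least $1/4$. It avoids at most $1+q2^{-g}\le z/8$ groups in expectation. Markov's inequality gives $|\mathcal G_j|\ge2^{n-g-4}$, so $|\mathcal F_j|\ge\lfloor2^{n-8}/q\rfloor$.

If $\lambda\ge n$, take $g=\lfloor\frac1{10}\log_2\lambda\rfloor$ and $z=q$. The groups have at most $2g$ agents. A set lies in $\mathcal G_j$ if it avoids $A_j$, contains $|A_j|+1$ fixed other agents, and contains at least half of the rest. Hence $|\mathcal G_j|\ge2^{n-4g-2}\ge2^n/\sqrt\lambda$, and $|\mathcal F_j|\ge2^n/(\lambda q)$. Give weight λ to the members of the families and weight $1$ to all other sets. After normalization, $\mathcal D(\mathcal F_j)\ge1/(2q)$. ∎

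*Proof of Proposition 4.2.* Call the agents $1,\dots,q$ special, and let $R$ be the set of the others. Choose $q$ disjoint families of strict majorities of $R$, each containing the same fraction $\gamma\ge1/(4q)$ of the subsets of $R$. A coalition $C$ has *color* $j$ if $C\cap R$ lies in the $j$-th family and $j\notin C$. Agents in $R$ value color $j$ at $j$, and special agent $l$ values it at $(j-l)\bmod q$. Uncolored coalitions have value $0$.

Only colored coalitions block, and any two of them meet in $R$. So the last deviating coalition $S$ is the only colored one in the partition. Let $j$ be its color. A coalition $C$ of color $j'$ blocks exactly when $j'>j$ and $S\cap C$ contains no special agent strictly between $j$ and $j'$. For $1\le d\le q-j$, a round therefore produces a deviation of color $j+d$ with probability
$$\frac\gamma2\,2^{-|S\cap\{j+1,\dots,j+d-1\}|}.$$
In particular, $\beta(\pi_t)\ge\gamma/2\ge1/(8q)$ until color $q$ is reached.

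Given its color $j$, a deviating coalition contains a uniformly random subset of the special agents above $j$. The next deviation therefore raises the color by at most $\sum_{d\ge1}d(3/4)^{d-1}=16$ in expectation. The first color is uniform on $[q]$. After $s=\lfloor q/160\rfloor$ deviations, stopping at $q$, the expected color is at most $0.6q$. So color $q$ has been reached by then with probability at most $0.6$.

Colors strictly increase, so Lemma 3.3 gives $\mathbb EX_T=O(\sqrt T)$. For $T=\lfloor cq^2\rfloor$ with $c$ small, $\Pr[X_T>s]\le0.1$. Hence, with probability at least $0.3$, color $q$ is not reached in $T$ rounds. ∎

*Proof of Proposition 4.3.* Call a $k$-set a *team*. In both constructions, all other coalitions have value $0$. Under the standard rules, a new team arises only as a deviating coalition.

(i) As in [1], we create a drift away from stability. In each team, independently choose $\lceil k/3\rceil$ random members to be *unhappy*, with value $1$. The others are *happy*, with value $2$. Two given members are both happy with probability at least $1/6$.

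The *level* $x$ of a partition is its number of teams. The other $f=n-xk$ agents are *free*. The level rises, by one, exactly when the sample consists of free agents. This has probability $b_x=\binom fk/\binom nk$.

Let $y$ be a large constant depending on $M$, and let $\sigma=k/(k+y)$. Call a level *critical* if $\sigma n/2\le f\le\sigma n$. The critical levels form an interval $x_0+1,\dots,x_0+h$ with $h\ge\lfloor n/(2(k+y))\rfloor=\Omega_M(\sqrt n)$. For large $y$ and then large $n$, they satisfy
$$x\ge2,\qquad xk^2/f\ge y,\qquad k^2/f\le3M,\qquad f=\Omega_M(n).$$

Fix a partition at a critical level, and the unhappy members of its teams. A *candidate* consists of two unhappy agents from different teams and $k-2$ free agents. The number $Z$ of candidates satisfies
$$\frac Z{\binom{f+k}k}\ge\binom x2\Big(\frac k3\Big)^2\frac{k(k-1)}{(f+1)(f+2)}\Big(1-\frac kf\Big)^k\ge cy^2e^{-6M}\ge24 .$$
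In particular, $Z=\Omega_M(n^3)$.

A candidate blocks if its two non-free members are happy in it, and its deviation lowers the level. These events are independent. By Chernoff's bound, fewer than $Z/12$ candidates block with probability at most $e^{-Z/48}$. A union bound over the at most $n^n$ partitions gives a game in which, from every partition at a critical level $x$, the level drops with probability at least $2b_{x-1}$.

Let $t_x$ be the expected number of rounds, among the first $T$, that start at level $x$. There are no more downward moves from $x$ than upward moves from $x-1$. Hence $t_x\le t_{x-1}/2$ for critical $x$, and the expected time at critical levels is at most $t_{x_0}$. The level ever exceeds $x_0+h$ with probability at most $t_{x_0+h}\le2^{-h}T$.

For $T\le2^{h-1}$, the expected time at levels at most $x_0$ is therefore at least $T/4$. At these levels, a deviation has probability at least $b_x\ge(\sigma-k/n)^k\ge e^{-y-3M}$.

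(ii) Split $N$ into $q=\lceil m\rceil$ groups $A_j$, $j\in\mathbb Z_q$, of size at most $2n/q$. Color $j$ is *eligible* for a team $S$ if $|S\cap A_{j+1}|\le8k/q$. Independently give each team a uniformly random eligible color. An agent in $A_l$ values color $j$ at $1+((j-l)\bmod q)$.

Let $j$ be eligible for $S$, and put $B=S\cap A_{j+1}$, so $|B|\le8n/k$. A random team avoids $B$ with probability at least $(1-16/k)^k=\Omega(1)$. Given this, it has at most $4k/q$ members of $A_{j+2}$ in expectation, so $j+1$ is eligible for it with probability at least $1/2$. By Chernoff's bound and a union bound over $(S,j)$, there is a coloring in which, for all such pairs, an $\Omega(1/q)$ fraction of the teams avoid $B$ and have color $j+1$.

If $S$ has color $j$ and is the only team in the partition, all these teams block. If the partition has no team, every team blocks. Two samples are disjoint with probability at most $e^{-m}$. For $T\le e^{m/2}$, all samples therefore intersect pairwise with probability at least $1/2$. In that event the partition never has two teams, so $\sum_{t<T}\mathbb E\beta(\pi_t)=\Omega(T/m)$. ∎

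*Proof of Proposition 4.4.* Take $q=\lfloor\sqrt n\rfloor$ *leaders*, indexed by $\mathbb Z_q$. Split the other agents, the *followers*, into $q$ nonempty groups $A_l$ of size at most $q+1$. A follower in $A_l$ gives weight $n^{(j-l)\bmod q}$ to leader $j$ and weight $0$ to followers. A leader gives weight $1$ to followers and $-n$ to other leaders. We use these weights for both classes.

Under the dissolving rule, all values stay nonnegative. So each deviating coalition has exactly one leader and at least one follower. With probability at least $1/2$, the first $\lfloor(4/3)^{n/2}\rfloor$ samples intersect pairwise. During these rounds the partition then has at most one non-singleton coalition $S$. Let $j$ be its leader, or any leader if there is no such $S$.

Consider a coalition $C$ whose only leader is $j+1$, which avoids $A_{j+1}$, and which contains a follower. Agents of $C\setminus S$ move from value $0$ to a positive value. Followers in $C\cap S$ multiply their total weight by $n$, while $|C|/|S|\le n/2$. Thus $C$ blocks in both classes. Such coalitions have probability at least $2^{-q}\cdot2^{-(q+1)}\cdot2^{-1}$. ∎

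## B Fractional and additively separable Hedonic Games – missing proofs

Besides Hoeffding's inequality, we use two published results.

**Hanson–Wright inequality [22].** Let ξ have independent centered coordinates, bounded by $2$ in absolute value and of variance at most $1$. For every square matrix $M$ and $t>0$,
$$\Pr\big[|\xi^\top M\xi-\mathbb E\,\xi^\top M\xi|>t\big]\le2\exp\big(-c\min\{t^2/\|M\|_F^2,\ t/\|M\|\}\big).\tag{6}$$
Applied to $M^\top M$, this gives, for every rectangular $M$,
$$\Pr\big[\|M\xi\|>\|M\|_F+t\big]\le2\exp(-ct^2/\|M\|^2).\tag{7}$$

**Decoupling [9].** Let $\xi_1,\dots,\xi_n$ be independent. Let $U=\sum f_{i_1\dots i_d}(\xi_{i_1},\dots,\xi_{i_d})$, where the sum is over distinct indices and the functions take values in a Banach space. Obtain $U'$ by using an independent copy of $(\xi_i)$ in each of the $d$ arguments. Then $\Pr[\|U\|>t]\le K_d\Pr[\|U'\|>t/K_d]$, where $K_d$ depends only on $d$.

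*Proof of Lemma 6.3.* Let $Q=G^\top W$. The singular value decomposition of $W$ gives
$$W=G+PW,\quad0\preceq P\preceq I,\quad GG^\top\preceq P,\quad\|G\|\le\tfrac12,\quad0\preceq Q\preceq I,\quad Q\preceq W^\top W .$$
By Lemma 6.2, $\operatorname{tr}Q=\operatorname{tr}P=r$, and all rows of $G$ and $P$ have norm at most $\sqrt\rho$.

Obtain $B$ from $G$ by deleting column $0$ and setting the diagonal to zero. Then $\|B\|\le1$, and the rows of $B$ have norm at most $\sqrt\rho$. In particular, $\|B\|_F$ and $\|P\|_F$ are at most $\sqrt r$.

Write $\zeta=(z_1,\dots,z_n)$. The pairs $(\eta_i,\zeta_i)$ are independent and centered. They satisfy $|\zeta_i|\le\sqrt2$, $\mathbb E\zeta_i^2=1$ and $\mathbb E\eta_i\zeta_i=z_0/4$. Here $z_0=\gamma-\gamma'$ is a constant with $|z_0|\le\sqrt2$. Since $G_{ii}=G_{i0}$,
$$u=g+\omega+Pu,\qquad\text{where }g=B\zeta,\quad\omega_i=G_{i0}(z_0+z_i).\tag{8}$$
We have $\|\omega\|\le\sqrt2$, $\|\omega\|_\infty\le3\sqrt\rho$ and $\mathbb E\langle\eta,\omega\rangle=\mu$.

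Let $H=\operatorname{diag}(\eta)$ and $\delta=2\kappa=1/100$. We show that each of the following seven statements fails with probability $O(ne^{-cr})$. Below, $\zeta'$ and $\zeta''$ are copies of ζ, independent of each other and of η.

1. **$\|u\|\ge\sqrt r/2$.** Let $\bar z=(0,\zeta)$. The form $\bar z^\top Q\bar z$ has mean at least $r-1$, and $\|Q\|_F^2\le r$. By (6), it is at least $r/2$. Then $\|u\|\ge\|Q^{1/2}z\|\ge\sqrt{r/2}-\sqrt2\ge\sqrt r/2$.

2. **$\|g\|_\infty\le\sqrt{\rho r}$ and $|\langle\eta,\omega\rangle-\mu|\le r$.** Both follow from Hoeffding's inequality. The second uses $\sum_iG_{i0}^2\le1/4$.

3. **$\|P\eta\|\le2\sqrt r$.** This is (7).

4. **$|\langle\eta,g\rangle|\le r$.** Since $B$ has zero diagonal, decoupling reduces this to a tail bound for $\langle\eta,B\zeta'\rangle$. By (7), $\|B\zeta'\|\le2\sqrt r$. Given this, apply Hoeffding's inequality to η.

5. **$\|M^\top HM'\|_F\le\delta$ for all $M,M'\in\{B,P\}$.** Regard $\eta\mapsto M^\top\operatorname{diag}(\eta)M'$ as a linear map into $\mathbb R^{n^2}$. Each basis vector has an image of norm at most ρ, so the map has Frobenius norm at most $\rho\sqrt n=\kappa$. Its operator norm is at most $\sqrt\rho$, because $\|M^\top HM'\|_F\le\|HM'\|_F\le\sqrt\rho\,\|\eta\|$. Apply (7) with $t=\kappa$, noting that $\kappa^2/\rho=r$.

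6. **$\|PHg\|\le\delta\sqrt r$.** We have $PHg=\sum_{i\ne j}\eta_i\zeta_jB_{ij}Pe_i$, which decouples to $PHB\zeta'$. By statement 5, $\|PHB\|_F\le1$. Apply (7) conditionally on η.

7. **$|g^\top Hg|\le\delta r$.** Expand
$$g^\top Hg=\sum_{i,j,k\text{ distinct}}\eta_iB_{ij}B_{ik}\zeta_j\zeta_k+\sum_{i\ne j}\eta_iB_{ij}^2\zeta_j^2 .$$
The first sum decouples to $\zeta'^\top M\zeta''$, where $M$ is the off-diagonal part of $B^\top HB$. By statement 5, $\|M\|_F\le1$. Conditionally on η, apply (6) to the vector $(\zeta',\zeta'')$. The second sum decouples to $\sum_i\eta_is_i$, where $s_i=\sum_jB_{ij}^2\zeta_j'^2\le2\rho$. Since $\sum_is_i^2\le4\kappa^2$, Hoeffding's inequality applies. Each of the two original sums is thus at most $\delta r/2$ in absolute value, except with probability $O(e^{-cr})$.

Assume all seven statements, and let $n$ be large. By statement 1, $u\neq 0$ and $\sqrt r\le2\|u\|$. From (8),
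$$\|u\|_\infty\le\sqrt{\rho r}+3\sqrt\rho+\sqrt\rho\,\|u\|\le4\sqrt\rho\,\|u\|,$$
which is (a). Next,
$$|\langle\eta,u\rangle-\mu|\le2r+\|P\eta\|\,\|u\|\le6\sqrt r\,\|u\|,$$
which is (c). Finally,
$$|(g+Pu)^\top H(g+Pu)|\le\delta r+2\delta\sqrt r\,\|u\|+\delta\|u\|^2\le9\delta\|u\|^2 .$$
Replacing $g+Pu=u-\omega$ by $u$ changes this form by at most $2\sqrt2\,\|u\|+2$. Hence $|u^\top Hu|\le\|u\|^2/8$ for large $n$. Since $\sum_{i\in S\cap C}u_i^2=\|u\|^2/4+u^\top Hu$, this proves (b). ∎
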